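\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\rg}{rg}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\atv}{\textup{ATV}}
\newcommand{\itv}{\textup{ITV}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Separating anisotropic from isotropic total variation in few-view x-ray CT, with lower bounds for Gaussian sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far apart the sampling requirements of anisotropic and isotropic total variation (\atv{}, \itv{}) can be for noise-free data, on a square array of $n=N^2$ pixels with forward differences.
J{\o}rgensen, Kruschel and Lorenz left this comparison open for fan-beam computed tomography (CT), and suggested that their sufficient uniqueness test for \itv{} is also necessary.
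For large $N$ we construct an image that \itv{} recovers uniquely from one axial fan-beam view, although \atv{} and the test both need $\Omega(n)$ linear measurements of any kind.
Conversely, we construct a class of images that \atv{} recovers from three specified views, and for which \itv{} needs $\Omega(n)$ linear measurements.
For Gaussian measurements the comparison is one-sided. We prove that the \itv{} phase transition of every image with $k$ nonzero gradients occurs at no fewer than $k/7$ measurements, so that \atv{} never loses more than a polylogarithmic factor.
For images with $o(k)$ flat regions the sharp constant is $1/2$.
\end{abstract}

\section{Introduction}

Total variation (TV) regularization allows CT images to be reconstructed from few projection views. Its user has to choose between the anisotropic and the isotropic version, and has to decide how many views to acquire. Both decisions would be easy if the sufficient sampling level were a function of the gradient sparsity.

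J{\o}rgensen, Kruschel and Lorenz \cite{JKL} examined this for fan-beam CT, using reconstructions and uniqueness tests. On their random image classes they found sharp phase transitions, at locations determined mainly by the sparsity. Their test for \itv{} is only proved to be sufficient, but it agreed so well with reconstruction that they raised the conjecture that it is necessary. They also left open which TV admits more undersampling, and mentioned a cross-over study of both methods on the same images \cite[Section~6.3]{JKL}. Later experiments found cases in which CT performs comparably to Gaussian sensing \cite{JS}.

Several results bear on these questions. Fadili, Nghia and Tran \cite{FNT} relate tests of this type to sharp minima, and show that a unique solution of a group-sparsity problem need not be sharp. Necessity is therefore known to fail for general operators. This does not tell us whether it fails for TV with CT matrices, or by how many views. Recovery by \atv{} has been studied for special tomographic geometries \cite{DPSS} and for structured Fourier samples \cite{Poon,HW}. For Gaussian matrices, $k$ times a power of $\log N$ measurements suffice for an image with $k$ nonzero gradients \cite{NW,CX}. Sparsity alone need not determine the requirement, however. In one dimension the positions of the jumps matter \cite{GMS}. In two dimensions, the tangent cone estimates of Chatterjee and Goswami \cite{CG} show that \atv{} recovers a central vertical edge of length $k=N$ from about $\sqrt k$ measurements.

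The present work shows that the two methods are incomparable in CT. We use the fan and detector of \cite{JKL}, but on the full square array instead of its inscribed disk, and take $N$ large.
\begin{itemize}
\item There is an image with $k\approx n/100$ that \itv{} recovers from one axial view. For every measurement matrix, \atv{} needs $\Omega(n)$ rows to recover it, and the \itv{} test needs $\Omega(n)$ rows to certify it (Theorem~\ref{thm:itvwins}).
\item There is a class of $\Omega(n)$ images with the same $k$, all of which \atv{} recovers from three specified views. With any matrix of $m$ rows, \itv{} recovers at most $m$ of them (Theorem~\ref{thm:atvwins}).
\end{itemize}
Each gap is between a bounded number of views and a fixed fraction of full sampling, so its order is the largest possible. For four parallel-beam views the fraction can be made $1-o(1)$ (Theorem~\ref{thm:parallel}).

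We then ask how low the phase transition can be pushed by the choice of image when the measurements are Gaussian. For \itv{} it never lies below $k/7$, and the sharp constant for images with $o(k)$ flat regions is $1/2$ (Theorem~\ref{thm:lower}). Hence the saving found in \cite{CG} is unavailable to \itv{} on every image. We know of no earlier lower bound linear in $k$ that holds image by image. For \atv{} we determine the lowest transition curve exactly (Theorem~\ref{thm:envelope}).

Section~\ref{sec:model} fixes the imaging model and recalls the tests. Section~\ref{sec:ct} constructs the separating images. Section~\ref{sec:gauss} treats Gaussian measurements, and Section~\ref{sec:conclusion} concludes.

\section{Total variation reconstruction for computed tomography}\label{sec:model}

\subsection{Imaging model}

An image is a real array $x(i,j)$, $1\le i,j\le N$, where $N\ge2$ and $n=N^2$. The pixel $p=(i,j)$, in column $i$ and row $j$, is the square $[i-1,i]\times[j-1,j]$. Each ray gives one row of the system matrix, whose entries are its path lengths through the pixels.

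The fan-beam view at angle $\varphi$ has its source at $(N/2,N/2)+2N(\cos\varphi,\sin\varphi)$. It consists of $2N$ equi-angular rays, symmetric about the line to the center, with fan angle $2\arctan(1/4)\approx28.07^\circ$. For large $N$, the angle between adjacent rays is between $0.24/N$ and $0.25/N$. We write $A_1$ for the matrix of the view at $90^\circ$, and $A_3$ for that of the views at $90^\circ$ and $\pm36^\circ$. These belong to the equi-angular scan with $20$ views.

\subsection{Regularization and uniqueness conditions}

Let $e_1=(1,0)$ and $e_2=(0,1)$. Put $\partial_\nu x(p)=x(p+e_\nu)-x(p)$, or $\partial_\nu x(p)=0$ if $p+e_\nu$ is outside the array. With $\nabla=(\partial_1,\partial_2)$ and the Euclidean norm $|\cdot|$, define
\[
\atv(x)=\|\partial_1x\|_1+\|\partial_2x\|_1,\qquad \itv(x)=\sum_p|\nabla x(p)|.
\]
A pixel is \emph{active} if $\nabla x(p)\neq0$, and $k=k(x)$ is the number of active pixels. A regularizer \emph{recovers} $x$ from a matrix $B$ if $x$ is its unique minimizer on $\{y:By=Bx\}$. Adding rows to $B$ preserves recovery.

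The tests of \cite{JKL} ask for a dual certificate and for injectivity of $B$ on a subspace. These subspaces are
\begin{align*}
S_{\atv}(x)&=\{h:\ \partial_\nu h(p)=0\text{ whenever }\partial_\nu x(p)=0\},\\
S_{\itv}(x)&=\{h:\ \nabla h(p)=0\text{ whenever }\nabla x(p)=0\}.
\end{align*}
Injectivity on $S_{\atv}(x)$ is necessary for recovery by \atv{} \cite[Theorem~3.2]{JKL}, since \atv{} is affine near $x$ along this subspace. Injectivity on $S_{\itv}(x)$ is the second condition of the \itv{} test \cite[Theorem~3.4]{JKL}.

\section{Test images that separate the two methods}\label{sec:ct}

\subsection{A certificate from two rays}

Both fan-beam constructions start from a ramp. Let $N$ be large, and put
\[
i_1=\lceil0.51N\rceil,\qquad i_2=\lfloor0.52N\rfloor,\qquad J=\{i_1,\dots,i_2\},\qquad
x_0(i,j)=\min\{\max\{i,i_1-1\},i_2+1\}.
\]
The active pixels of $x_0$ fill the columns $i_1-1,\dots,i_2$, which we call the \emph{band}. The sets $\{i<i_1\}$ and $M=\{i>i_2\}$ are the left and right \emph{margins}.

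Call a ray of the $90^\circ$ view \emph{steep} if it moves to the right by an amount in $(0,0.02]$ per unit of descent. Steep rays cross the square from top to bottom. The source is at height $1.5N$ above the top side. The horizontal gap between adjacent steep rays is therefore between $0.36$ and $0.63$ throughout the square, and is at most $0.38$ on the top side.

A steep ray $\ell$ has the same path length in every row of pixels. Let $a_\ell$ be its row of $A_1$ divided by this length, so that $\sum_i a_\ell(i,j)=1$ for all $j$. The \emph{first column} of $\ell$ is the leftmost column on which $a_\ell\ne0$. Every column in $J$ is the first column of at least two steep rays. Let $\ell_i$ be the rightmost steep ray with first column $i$.

Fix a steep ray $L$ that leaves through the interior of the bottom side of column $i_1-1$, and a steep ray $R$ that enters through the interior of the top side of column $i_2+1$. They stay in the left and right margin, respectively. Define
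\[
\zeta(i,j)=\sum_{i'\le i}\bigl(a_L(i',j)-a_R(i',j)\bigr).
\]

\begin{lemma}\label{lem:ramp}
\begin{enumerate}
\item We have $0\le\zeta\le1$, and $\zeta=1$ on the band. Every column outside the band contains a pixel with $\zeta<1$.
\item For every image $y$, $\inner{\zeta}{\partial_1y}=\inner{a_R-a_L}{y}$.
\item $A_1$ is injective on the space $V_0$ of images that are constant on each column and on each margin.
\end{enumerate}
\end{lemma}

\begin{proof}
Along each row, $\zeta$ increases from $0$ to $1$ in the left margin and decreases to $0$ in the right margin. Since $L$ meets the pixel $(i_1-1,1)$, we have $\zeta(i,1)<1$ for $i<i_1-1$. Likewise $\zeta(i,N)<1$ for $i>i_2$. The second claim is summation by parts.

If $h\in V_0\cap\ker A_1$, the rays $L$ and $R$ show that $h$ vanishes on both margins. The rays $\ell_{i_2},\dots,\ell_{i_1}$ then show in turn that it vanishes on the columns $i_2,\dots,i_1$.
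\end{proof}

The lemma already refutes the necessity of the \itv{} test. We have $\itv(y)\ge\inner{\zeta}{\partial_1y}$, and the right side is determined by $A_1y$. Equality holds at $x_0$ and forces $y\in V_0$. Thus \itv{} recovers $x_0$ from $2N$ rays, although $S_{\itv}(x_0)$ contains all images supported on the columns in $J$. The same argument shows that \atv{} recovers $x_0$. To separate the methods we perturb the ramp in two ways.

\subsection{Images for \itv{}}

The idea is to bend the level lines of the ramp while keeping a subgradient exactly in $\rg A_1^T$.

\begin{theorem}\label{thm:itvwins}
For all sufficiently large $N$ there is an image $x$ with $k(x)=(0.01+o(1))n$ such that
\begin{enumerate}
\item \itv{} recovers $x$ from the single view $A_1$;
\item \atv{} does not recover $x$ from any matrix with fewer than $10^{-5}n$ rows;
\item $x$ fails the \itv{} test for every matrix with fewer than $n/101$ rows.
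\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: a manifold of vector fields.}
Let $t$ be a small array on $J\times\{1,\dots,N-1\}$, and set $t(i,0)=t(i,N)=0$. Define
\[
Z_t=(\sqrt{1-t^2},\,t)\ \text{ on the columns in }J,\qquad Z_t=(\zeta,0)\ \text{ elsewhere}.
\]
Let $\mathcal L$ be the set of steep rays whose first column is in $J$. For $w\in\RR^{\mathcal L}$, consider the equations
\begin{equation}\label{eq:manifold}
\nabla^T(Z_t-Z_0)-\sum_{\ell\in\mathcal L}w_\ell a_\ell=0\qquad\text{on }J\times\{1,\dots,N\}.
\end{equation}
They hold at $(t,w)=(0,0)$, where the derivative of the left side is
\[
(t,w)\longmapsto t(i,j-1)-t(i,j)-\sum_\ell w_\ell a_\ell(i,j).
\]
The terms in $t$ produce every array with zero column sums. The column sums of the $a_{\ell_i}$, $i\in J$, form a triangular $J\times J$ matrix with positive diagonal. Hence the derivative is onto.

By the implicit function theorem, the solutions of \eqref{eq:manifold} form a smooth manifold near the origin. Its tangent vectors there are the pairs $(t_w,w)$ with $w\in W$. Here $W$ is the space of weights for which $\sum_\ell w_\ell a_\ell$ sums to zero over every column in $J$, and
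\[
t_w(i,j)=-\sum_\ell w_\ell\sum_{j'\le j}a_\ell(i,j').
\]

\emph{Step 2: a tangent vector with many nonzero entries.}
Put $r=\lfloor|J|/2\rfloor$, and let $i_*$ be one of the first $r$ columns of $J$. Choose a steep ray $\ell\neq\ell_{i_*}$ with first column $i_*$. By triangularity, there is $w\in W$ with $w_\ell=1$ whose other nonzero entries belong to rays $\ell_i$ with $i\ge i_*$. All those rays lie to the right of $\ell$.

The ray $\ell$ moves right by between $0.006$ and $0.02$ per unit of descent, and $r\le0.005N+1$. For each $i$ with $i_*<i\le i_*+r$, it therefore reaches the abscissa $i$ at some height $\eta\in(0,N-1)$. Let $j=\lfloor\eta\rfloor+1$. At height $j$ the ray is to the left of the point $(i,j)$, by at most $0.02$, and it passes through the pixel $(i,j)$. The rays to its right have already left column $i$ at this height, because the gaps are at least $0.36$. Consequently $t_w(i,j)\neq0$.

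Different pairs $(i_*,i)$ give different points $(i,j)$, again because of the gaps. Thus at least $r^2$ of the functionals $w\mapsto t_w(i,j)$ are nonzero on $W$. Choose $w\in W$ outside all their kernels, and follow a curve in the manifold with tangent $(t_w,w)$. This gives arbitrarily small solutions $(t,w)$ of \eqref{eq:manifold} in which $t$ has at least $r^2$ nonzero entries.

\emph{Step 3: the certificate.}
For such a solution put
\[
\rho=\nabla^T(Z_t-Z_0)-\sum_\ell w_\ell a_\ell-\lambda a_R,
\]
with $\lambda$ chosen so that the entries of $\rho$ sum to zero. Then $\rho$ is supported on $M$, and $\rho\to0$ as $(t,w)\to0$. By Lemma~\ref{lem:ramp}, $\nabla^TZ_0=a_R-a_L$, so
\[
u:=\nabla^TZ_t-\rho\in\rg A_1^T.
\]
The nonnegative function
\[
G(y)=\sum_{p\in M}\bigl(|\nabla y(p)|-\zeta(p)\partial_1y(p)\bigr)
\]
depends only on $y|_M$. If it vanishes, then $\partial_2y=0$ on $M$ and $\partial_1y=0$ at some pixel of each column of $M$, so $y|_M$ is constant. By homogeneity and compactness, $G(y)$ is at least a positive multiple of the distance from $y|_M$ to the constants. Hence, for small $(t,w)$, we have $G(y)+\inner{\rho}{y}\ge0$, with equality exactly when $y|_M$ is constant. It follows that
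\begin{equation}\label{eq:gap}
\itv(y)-\inner{u}{y}=\sum_{p\notin M}\bigl(|\nabla y(p)|-Z_t(p)\cdot\nabla y(p)\bigr)+G(y)+\inner{\rho}{y}\ \ge\ 0 .
\end{equation}
By the first part of Lemma~\ref{lem:ramp}, equality also makes $y$ constant on the left margin. It therefore forces $y$ into the space
\[
V_t=\bigl\{y:\ y\text{ is constant on each margin, and }\sqrt{1-t^2}\,\partial_2y=t\,\partial_1y\text{ on the columns in }J\bigr\}.
\]
For $t=0$ this is the space $V_0$ of the lemma. The matrix obtained by stacking $A_1$ and the equations of $V_t$ thus has full column rank at $t=0$, and hence for small $t$. So $A_1$ is injective on $V_t$.

\emph{Step 4: the image.}
Let $x=x_0$ on the margins and on the top row. Define the other values from right to left, and from top to bottom within each column, by
\[
x(p)=\frac{\sqrt{1-t(p)^2}\;x(p+e_2)-t(p)\,x(p+e_1)}{\sqrt{1-t(p)^2}-t(p)}.
\]
Then $x\in V_t$, and $x\to x_0$ as $t\to0$. For small $t$, the gradient of $x$ is therefore a positive multiple of $Z_t$ at each pixel of the band, and is zero elsewhere. In particular $k(x)=N(|J|+1)$, and $x$ gives equality in \eqref{eq:gap}.

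If $A_1y=A_1x$ and $\itv(y)\le\itv(x)$, then $y$ also gives equality. Hence $y-x\in V_t\cap\ker A_1=\{0\}$, which is the first claim.

All horizontal differences of $x$ in the band are nonzero, and so are at least $r^2$ vertical ones. These cut the columns in $J$ into at least $r^2$ pieces, whose indicators lie in $S_{\atv}(x)$. Thus $\dim S_{\atv}(x)\ge r^2\ge10^{-5}n$. Finally, $\dim S_{\itv}(x)\ge N|J|\ge n/101$.
\end{proof}

The smallness required of $(t,w)$ depends on $N$. The theorem concerns exact recovery and makes no assertion about noise.

\subsection{Images for \atv{}}

For the opposite separation we add one small step to the ramp. Let
\[
P=\{(i,j):\ i\in J,\ 0.49N\le j\le0.51N\},\qquad
x^p=x_0+\tfrac12\one\{i=i_p,\ j>j_p\}\quad\text{for }p=(i_p,j_p)\in P.
\]
These images have the same active pixels as $x_0$, and $|P|\ge10^{-4}n$ for large $N$.

\begin{theorem}\label{thm:atvwins}
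For all sufficiently large $N$, \atv{} recovers every $x^p$, $p\in P$, from the three views $A_3$. For any matrix $B$ with $m$ rows, at most $m$ of these images minimize \itv{} for their own data.
\end{theorem}

\begin{proof}
For $q=(i,j)$ with $j<N$, let $E_q=[i-1,i]\times\{j\}$ be the top side of the pixel $q$. For a ray $\ell$ that crosses the square between its left and right sides, let $\Psi_\ell(q)$ be the length of the part of $E_q$ below $\ell$. The measurement along $\ell$, divided by its path length per column, is
\begin{equation}\label{eq:psi}
\sum_i y(i,1)+\inner{\Psi_\ell}{\partial_2y}.
\end{equation}

Fix $p\in P$. In each of the views at $\pm36^\circ$, let $\ell^+$ be the lowest ray that has $E_p$ on or below it, and $\ell^-$ the highest ray that has $E_p$ on or above it. The segment $E_p$ is within $0.023N$ of the center. These four rays therefore make angles between $35^\circ$ and $37^\circ$ with the horizontal, and cross the square between its left and right sides. Each passes within $2.023\cdot0.25<0.51$ of a point of $E_p$. Put
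\[
z=\frac12\sum_{\text{both views}}(\Psi_{\ell^+}-\Psi_{\ell^-}).
\]
Then $0\le z\le1$ and $z(p)=1$. By \eqref{eq:psi}, the data determine $\inner{z}{\partial_2y}$.

We claim that $z(q)<1$ for $q\ne p$. If $z(q)=1$, the translate $E_q=E_p+(q-p)$ lies on the same side of all four rays as $E_p$. Hence $(q-p)\cdot v\le0.51$ for each of their four unit normals $v$ pointing away from $E_p$. There is one such normal in each quadrant, and both of its coordinates have absolute value at least $\sin35^\circ>0.57$. For a nonzero integer vector $q-p$, a normal in the same closed quadrant gives a contradiction.

Now
\[
\atv(y)\ge\inner{\zeta}{\partial_1y}+\inner{z}{\partial_2y}.
\]
Both terms on the right are determined by $A_3y$, and equality holds at $x^p$. So $x^p$ is a minimizer, and every other minimizer $y$ also gives equality. Then $\partial_2y$ vanishes except at $p$, where it equals $\inner{z}{\partial_2y}=\partial_2x^p(p)$. Thus $y-x^p$ is constant on each column. Its horizontal differences vanish wherever $\zeta<1$, so it belongs to $V_0$. Lemma~\ref{lem:ramp} gives $y=x^p$.

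For the second claim, let $S$ be the space of images supported on the columns in $J$. On the band, the normalized gradient of $x^p$ is $(1,0)$, except that it is $(2,1)/\sqrt5$ at $p$. Hence \itv{} is differentiable at $x^p$ along $S$. For $h\in S$ the sum of $\partial_1h$ over the band is zero, so the derivative is
\begin{equation}\label{eq:lambda}
\Lambda_p(h)=\Bigl(\frac2{\sqrt5}-1\Bigr)\partial_1h(p)+\frac1{\sqrt5}\,\partial_2h(p).
\end{equation}
These functionals are linearly independent on $S$. Indeed, in a nontrivial combination choose a term $p$ with largest row index. Only that term is nonzero on the unit image at $p+e_2$.

If $x^p$ minimizes \itv{} for its data, then $\Lambda_p$ vanishes on $S\cap\ker B$. The functionals on $S$ with this property form a space of dimension at most $m$.
\end{proof}

For a uniformly random image of this class, the recovery probability of \itv{} is thus at most $10^4m/n$, whatever fixed matrix is used.

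\subsection{Images for parallel-beam data}

The constants above have not been optimized. Parallel beams allow asymptotically optimal ones. Let $A_\parallel$ record the sums over all rows, columns, diagonals and anti-diagonals. Up to scaling, these are four equi-angular views with rays through the pixel centers.

\begin{theorem}\label{thm:parallel}
\begin{enumerate}
\item \itv{} recovers $x(i,j)=i+j$ from $A_\parallel$. Both \atv{} and the \itv{} test fail on this image for every matrix of rank less than $n$.
\item \atv{} recovers from $A_\parallel$ all the $(N-1)^2$ images $i+\frac12\one\{i=i_p,\ j>j_p\}$ with $i_p,j_p<N$. From any matrix with $m$ rows, \itv{} recovers at most $m+1$ of them.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first image, let $Y=\nabla x/|\nabla x|$, with $Y(N,N)=0$. By telescoping, $\inner{Y}{\nabla y}$ is a combination of the sums of $y$ along the four borders and of its four corner values. All of these are measured, because each corner is a whole diagonal or anti-diagonal. Since $\itv(y)\ge\inner{Y}{\nabla y}$, the image $x$ is a minimizer, and every minimizer has $\partial_1y=\partial_2y$ for $i,j<N$. Such a $y$ is constant on anti-diagonals, so it equals $x$. On the other hand, $S_{\atv}(x)=S_{\itv}(x)=\RR^n$.

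For an image $x$ of the second class, use $\atv(y)\ge\sum_q(\partial_1y(q)+\partial_2y(q))$. The right side is measured and equality holds at $x$, so every minimizer has $\partial_2y\ge0$. The row sums then force $\partial_2y=0$ outside row $j_p$. The column sums give
\[
(y-x)(i,j)=\gamma_i\psi_j,\qquad \psi_j=\one\{j>j_p\}-(N-j_p)/N,
\]
for some vector $\gamma$. The anti-diagonal sums say that the convolution of $\gamma$ and $\psi$ is zero. As $\psi\ne0$, we get $\gamma=0$.

Along images that vanish on the last column, the derivative of \itv{} at $x$ is $\sum_q\partial_1h(q)+\Lambda_p(h)$, with $\Lambda_p$ as in \eqref{eq:lambda}. These functionals are affinely independent, so at most $m+1$ of them lie in a space of dimension $m$.
\end{proof}

\section{Lowest phase transitions for Gaussian measurements}\label{sec:gauss}

The ramp shows that few rays can suffice for \itv{} even when $k$ is proportional to $n$. We now prove that no image admits such a saving under Gaussian sampling.

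\subsection{Location of the phase transition}

Let $x$ be nonconstant, and let $F(h)$ be the directional derivative of the regularizer at $x$. For \itv{}, with $Y=\nabla x/|\nabla x|$,
\begin{equation}\label{eq:F}
F(h)=\sum_{p\text{ active}}Y(p)\cdot\nabla h(p)+\sum_{p\text{ inactive}}|\nabla h(p)|.
\end{equation}
For \atv{} the same formula holds with individual differences in place of gradients. The closed descent cone is $\mathcal C=\{F\le0\}$. Its statistical dimension is $\delta=\EE\|\Pi_{\mathcal C}g\|_2^2$, where $g$ is a standard Gaussian image and $\Pi_{\mathcal C}$ is the Euclidean projection. We denote it by $\delta_{\itv}(x)$ or $\delta_{\atv}(x)$.

We use the following facts from \cite{ALMT}. For an $m\times n$ matrix with independent standard Gaussian entries and $\lambda\ge0$, recovery succeeds if $m\ge\delta+\lambda$ and fails if $m\le\delta-\lambda$, in each case with probability at least $1-4\exp(-\lambda^2/(8\delta+8\lambda))$. The statistical dimension is monotone under inclusion of cones. It equals $s/2$ for an $s$-dimensional orthant and $d-1/2$ for a half-space of $\RR^d$. Finally,
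\[
\delta\le \omega(\mathcal C_1)^2+1,\qquad\text{where }\ \mathcal C_1=\{h\in\mathcal C:\|h\|_2\le1\},\quad \omega(K)=\EE\sup_{h\in K}\inner{g}{h}.
\]

For upper bounds we use a standard Haar argument; compare \cite{NW,CX}. The letter $C$ denotes absolute constants.

\begin{lemma}\label{lem:haar}
Let $T_1,T_2\ge1$. If every $h\in K$ satisfies $\|h\|_2\le1$ and $\|\partial_\nu h\|_1\le T_\nu$ for $\nu=1,2$, then $\omega(K)\le C\sqrt{T_1T_2}\,\log^{5/2}N$.
\end{lemma}

\begin{proof}
Extension by reflection changes the norms by bounded factors and does not decrease $\omega$. So we may assume that $N$ is a power of two. The orthonormal tensor Haar basis splits into $(1+\log_2N)^2$ families, each consisting of translates with disjoint $a\times b$ supports.

The coefficients of $h$ in one family have $\ell^1$-norm at most $\sqrt{a/b}\,T_1$. If the first factor has mean zero, this follows by summation by parts. If it is constant, then $a=N$, the family has $a/b$ members, and Cauchy--Schwarz applies. By symmetry the norm is also at most $\sqrt{b/a}\,T_2$, and hence at most $\sqrt{T_1T_2}$. The largest absolute Haar coefficient of $g$ has expectation at most $C\sqrt{\log N}$.
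\end{proof}

\subsection{Phase transitions for \itv{}}

The \emph{stencil} of $p$ is the part of $\{p,p+e_1,p+e_2\}$ inside the array. Join two pixels if they belong to the stencil of one inactive pixel. We call the resulting connected components the \emph{flat regions} of $x$; single pixels are allowed. Their number is $d=\dim S_{\itv}(x)$.

\begin{theorem}\label{thm:lower}
Every nonconstant image with $k$ active pixels and $d$ flat regions satisfies
\[
\delta_{\itv}(x)\ \ge\ \max\Bigl\{\frac k7,\ \frac{k-5d}2\Bigr\}.
\]
The factor $1/2$ cannot be increased. For even $N$, the image $\one\{i>N/2\}$ has $k=N$, $d=2$ and $\delta_{\itv}=(1/2+o(1))k$.
\end{theorem}

Call a pixel $p$ \emph{soft} if $F(\one_p)\le0$ or $F(-\one_p)\le0$, where $\one_p$ is the unit image at $p$. The main point is that an interface of any shape carries soft pixels along its length.

\begin{lemma}\label{lem:soft}
The number $s$ of soft pixels satisfies $k\le s+5d-3$.
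\end{lemma}

\begin{proof}
Regard the pixels as vertices. Triangulate their convex hull by the \emph{lower} triangles $\{p,p+e_1,p+e_2\}$ and the \emph{upper} triangles $\{p+e_1,p+e_2,p+e_1+e_2\}$. An edge is \emph{cut} if its ends lie in different flat regions. Let $L_\nu$ and $U_\nu$ count the lower and upper triangles that meet exactly $\nu$ regions. Let $b$ count the cut edges on the left and bottom borders, and $b'$ those on the right and top borders. The latter edges are themselves stencils. Counting active stencils, and counting cut edges in two ways, gives
\begin{equation}\label{eq:count}
k=L_2+L_3+b',\qquad 2L_2+3L_3+b'=2U_2+3U_3+b .
\end{equation}

Put $\tau=L_3+U_3+b+b'$. Join all border pixels to a new exterior vertex, which forms a region of its own. Exactly $\tau$ faces now meet three regions. Place a node in each such face, join it to the three vertices of the face, contract every region, and delete the remaining old edges. The result is a simple bipartite planar graph with $\tau+d+1$ nodes and $3\tau$ edges. Euler's formula gives $3\tau\le2(\tau+d+1)-4$, that is,
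\begin{equation}\label{eq:euler}
\tau\le2d-2.
\end{equation}

We next mark some cut edges. In a stencil that meets two regions, mark all cut edges. In a stencil that meets three regions, mark one edge joining a largest and a smallest value of $x$. Every marked edge then joins a largest and a smallest value of its stencil, and these values differ. Exactly $2L_3$ cut edges are unmarked.

Call an upper triangle \emph{good} if it meets two regions and both of its cut edges are marked. The number $\Gamma$ of good triangles is at least $U_2-2L_3$. By \eqref{eq:count} and \eqref{eq:euler},
\begin{equation}\label{eq:good}
2k=2U_2+3U_3+b+b'-L_3\le2\Gamma+3\tau\le2\Gamma+6d-6 .
\end{equation}

In a good triangle, let $p$ be the common end of the two cut edges. We claim that $p$ is soft. The other two vertices have equal values, and after replacing $x$ by $-x$ if necessary, $x(p)$ is the smaller value. Only the stencils of $p$, $p-e_1$ and $p-e_2$ contribute to $F(\one_p)$. Whether active or not, they contribute at most $\sqrt2$, $1$ and $1$, respectively. There are three possible triangles.
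\begin{itemize}
\item For $\{p,p-e_1,p-e_2\}$, the marked edges give $Y_1(p-e_1)\le-1/\sqrt2$ and $Y_2(p-e_2)\le-1/\sqrt2$. Hence $F(\one_p)\le\sqrt2-2/\sqrt2=0$.
\item For $\{p,p+e_1,p+e_1-e_2\}$, they give $Y_1(p)\ge Y_2(p)\ge0$ and $Y_2(p-e_2)\le0$. The stencil of $p$ contributes $-Y_1(p)-Y_2(p)\le-1$. Hence $F(\one_p)\le-1+1+0=0$.
\item The triangle $\{p,p+e_2,p+e_2-e_1\}$ is treated by exchanging the coordinates.
\end{itemize}

If the same $p$ arises from two good triangles, all three stencils containing $p$ are active, so $\{p\}$ is a flat region. No pixel arises more than three times. Therefore $\Gamma\le s+2d$, and \eqref{eq:good} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The convex cone $\mathcal C$ contains the orthant generated by one signed unit image for each soft pixel. Since $F$ is linear on $S_{\itv}(x)$, it also contains a half-space of that space. Thus $\delta_{\itv}\ge s/2$ and $\delta_{\itv}\ge d-1/2$. Lemma~\ref{lem:soft} gives both lower bounds.

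Now let $H=N/2$, $x=\one\{i>H\}$ and $h\in\mathcal C_1$. By \eqref{eq:F},
\begin{equation}\label{eq:total}
\sum_{i\ne H}\sum_j|\nabla h(i,j)|\le\Bigl|\sum_j\partial_1h(H,j)\Bigr|\le\sqrt{2N}.
\end{equation}
Put $\xi(i,j)=1-|i-H|/H$ and $Q=|\nabla h|-\xi\,\partial_1h\ge0$. Summation by parts gives
\begin{equation}\label{eq:excess}
\sum_{i\ne H}\sum_jQ(i,j)=F(h)-\inner{\xi}{\partial_1h}\le\|h\|_1/H\le2 .
\end{equation}

Let $\tilde h$ be $h$ with column $H$ set to zero. By \eqref{eq:total}, $\|\partial_1\tilde h\|_1\le C\sqrt N$. Since $(\partial_2h)^2\le2|\nabla h|Q$, Cauchy--Schwarz with \eqref{eq:total} and \eqref{eq:excess} gives $\|\partial_2\tilde h\|_1\le CN^{1/4}$. By Lemma~\ref{lem:haar}, the images $\tilde h$ contribute at most $CN^{3/8}\log^{5/2}N$ to $\omega(\mathcal C_1)$.

It remains to consider column $H$. The negative part of $\partial_1h$ is at most $Q$, so
\[
h(H,j)\ge h(i,j)-\sum_{i'<H}Q(i',j)\qquad\text{for all }i\le H.
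\]
Average over $i$ and use \eqref{eq:excess}. This shows that the negative part of $h(H,\cdot)$ has $\ell^1$-norm at most $4$. With $g'=g(H,\cdot)$ and its positive part $g'_+$, the column contributes at most
\[
\EE\|g'_+\|_2+4\,\EE\|g'\|_\infty\le\sqrt{N/2}+C\sqrt{\log N}.
\]
Hence $\delta_{\itv}\le(1/2+o(1))N$, which matches the lower bound $(N-10)/2$.
\end{proof}

Under Gaussian sampling, sparsity therefore determines the requirement of \itv{} up to logarithmic factors, and \atv{} can never be much worse.

\begin{corollary}\label{cor:compare}
Every nonconstant image satisfies
\[
k/7\le\delta_{\itv}(x)\le Ck\log^5N,\qquad \delta_{\atv}(x)\le C\,\delta_{\itv}(x)\log^5N .
\]
\end{corollary}

\begin{proof}
For either regularizer and $h\in\mathcal C_1$, the differences of $h$ at active pixels have $\ell^1$-norm at most $C\sqrt k$. The inequality $F(h)\le0$ gives the same bound for the other differences. Lemma~\ref{lem:haar} yields $\delta\le Ck\log^5N$, an upper bound of the known type \cite{NW,CX}. Now apply Theorem~\ref{thm:lower}.
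\end{proof}

\subsection{Phase transitions for \atv{}}

As in \cite{JKL}, let $\kappa(x)\in[0,2)$ be the number of nonzero horizontal and vertical differences of $x$, divided by $n$.

\begin{theorem}\label{thm:envelope}
Every nonconstant image satisfies $\delta_{\atv}(x)/n\ge\max\{\kappa(x)-1,0\}$. For each $\kappa\in(0,2)$ there are images $x_N$ with $\kappa(x_N)\to\kappa$ and $\delta_{\atv}(x_N)/n\to\max\{\kappa-1,0\}$.
\end{theorem}

\begin{proof}
The space $S_{\atv}(x)$ is defined by $2n-2N-\kappa(x)n$ equations, and $\mathcal C$ contains a half-space of it. This gives the lower bound.

Take $x_N(i,j)=\min\{i,a\}+\min\{j,b\}$ with $a=\lceil\min\{\kappa,1\}N\rceil$ and $b=\max\{1,\lceil(\kappa-1)N\rceil\}$. Then $\kappa(x_N)\to\kappa$. The linear part of $F(h)$ telescopes to sums over at most two rows and two columns. For $h\in\mathcal C_1$, the differences of $h$ at the zeros of $\partial_1x_N$ and $\partial_2x_N$ thus have $\ell^1$-norm at most $4\sqrt N$.

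Lemma~\ref{lem:haar} applies to $h\one\{j>b\}$ with $T_1=2N$ and $T_2=5\sqrt N$. The other $bN$ pixels contribute at most $\sqrt{bN}$. Hence $\omega(\mathcal C_1)\le\sqrt{bN}+o(N)$, as required.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On the square array, neither version of TV dominates the other in fan-beam CT. Each can succeed from at most three views where the other needs a fixed fraction of full sampling. The \itv{} test of \cite{JKL} can overestimate the sufficient number of views by a factor of order $N$. Our images are constructed for this purpose, so these results do not conflict with the agreement that \cite{JKL} observed on random classes.

For Gaussian measurements, the empirical rule that sparsity governs sampling holds for \itv{} on every image, up to logarithmic factors. It fails for \atv{}, whose relative sampling level can tend to zero at every relative sparsity up to one.

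Two questions remain. The best constant $c$ for which $\delta_{\itv}\ge ck$ holds for all images lies between $1/7$ and $1/2$, and we have not determined it. The fan-beam certificates use rays that cross every row or every column of the array, and we have not extended them to the disk-shaped mask.

\end{document}
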